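\documentclass[a4paper,11pt]{amsproc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\re}{\mathbb{R}}
\newcommand{\ze}{\mathbb{Z}}
\newcommand{\Ha}{\mathsf{H}}
\newcommand{\Fo}{\mathsf{F}}
\newcommand{\Un}{\mathsf{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title[Quantization of optimal order for the tensor-product Haar basis]
{Quantization of optimal order with respect to the tensor-product Haar basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
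We quantize real signals on a $d$-dimensional grid of side $2^N$ by integer
signals, with pointwise error less than one. For $d=1$, Nakamura showed that
the error in each Haar coefficient can be kept within the effect of changing
one sample by one. We show that for the tensor-product Haar basis in any fixed
dimension, the best worst-case error in these units has order $N^{(d-1)/2}$.
For images this is $\sqrt N$, which removes a factor $\log N$ from the bound
given by known discrepancy theorems. The same quantization can be chosen to have
Fourier noise of the best worst-case order. If the pointwise error is only required
to be less than $1+\varepsilon$, the Haar bound becomes independent of $N$.
These are existence results, valid for all signals, with constants depending on $d$.
\end{abstract}

\maketitle

\section{Introduction}

Noise shaping moves the error of a quantizer away from the coarse components
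of a signal. Nakamura \cite{Na} gave a deterministic form of this principle
for one-dimensional signals, in which every Haar coefficient is reproduced
almost exactly while each sample moves by less than one. That construction descends
the tree of dyadic intervals. For images and volumes there is no such tree,
because the supports of tensor-product Haar functions overlap without being nested.
In this paper we determine the order of the best possible error in every dimension.

Fix integers $d,N\geq1$ and let $\Omega=\{1,\dots,2^N\}^d$. The analog signals form
the space $X=\re^\Omega$, and the quantized signals form the subset $X_Q=\ze^\Omega$.
As in \cite{Na}, the inner product is normalized:
\[
\langle f,g\rangle=2^{-dN}\sum_{t\in\Omega}f(t)g(t).
\]
Throughout, $C$ denotes constants that depend only on $d$.

A \emph{dyadic interval of level} $k\in\{0,\dots,N\}$ is a set
$\{(j-1)2^{N-k}+1,\dots,j2^{N-k}\}$ with $1\leq j\leq 2^k$, and a \emph{dyadic box}
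is a product of $d$ dyadic intervals. The one-dimensional Haar basis consists
of the constant $1$ and, for each dyadic interval of level $k<N$, the function
equal to $2^{k/2}$ on its right half, to $-2^{k/2}$ on its left half, and to $0$ elsewhere.
Let $\cH$ be the set of $d$-fold tensor products of these functions.
It is an orthonormal basis of $X$. For $h\in\cH$ we put
\[
\Ha f[h]=\langle h,f\rangle,\qquad \Un[h]=2^{-dN}\|h\|_\infty .
\]
Thus $\Un[h]$ is the amount by which $\Ha f[h]$ moves when one sample in the
support of $h$ is changed by one. In this notation, Theorem~1 of \cite{Na}
gives, for $d=1$ and each $f\in X$, a signal $g\in X_Q$ with $\|f-g\|_\infty\leq 1-2^{-N-1}$
and $|\Ha f[h]-\Ha g[h]|\leq\Un[h]$ for all $h$ (and half of this for $h=1$).

Our main result extends this to all dimensions, with a matching lower bound.

\begin{thm}\label{thm-main}
{\rm (i)} For every $f\in X$ there is $g\in X_Q$ such that
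\begin{equation}\label{eq-main}
|\Ha f[h]-\Ha g[h]|\leq C N^{(d-1)/2}\,\Un[h],\qquad h\in\cH,
\end{equation}
and
\begin{equation}\label{eq-sup}
\|f-g\|_\infty\leq 1-2^{-dN-1}.
\end{equation}
{\rm (ii)} There is $f\in X$ such that every $g\in X_Q$ with $\|f-g\|_\infty<1$ satisfies
\[
\max_{h\in\cH}\frac{|\Ha f[h]-\Ha g[h]|}{\Un[h]}
\geq\frac14\binom{N+d-2}{d-1}^{1/2}\geq\frac{N^{(d-1)/2}}{4\sqrt{(d-1)!}} .
\]
\end{thm}

\begin{rem}
For $d=1$, part (i) is Nakamura's theorem with a worse constant.
We do not optimize the constants, and we do not claim an efficient algorithm for finding $g$.
\end{rem}

\begin{rem}
By the rounding argument of Lov\'asz, Spencer and Vesztergombi \cite{LSV}, part (i)
reduces to bounding the discrepancy of dyadic boxes on an arbitrary subset of $\Omega$.
Each point lies in $(N+1)^d$ dyadic boxes, so the Koml\'os bound, proved by
Guo, Fang and Lu \cite{GFL}, gives \eqref{eq-main} with $N^{d/2}$ in place of $N^{(d-1)/2}$.

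The strongest earlier tool that we know is the prefix discrepancy theorem of
Altschuler and Tikhomirov \cite[Theorem~1.1]{AT}. If the points are ordered by their first
coordinate, as in Nikolov \cite{Ni}, it applies to at most $2^{dN}$ vectors with
$(N+1)^{d-1}$ nonzero entries each. For $d\geq3$ this already yields \eqref{eq-main}.
For $d=2$ it yields $O_\gamma(\sqrt N(\log N)^{1+\gamma})$ for every $\gamma>0$, and a refinement by Hmadi,
quoted in \cite[Table~1]{We1}, gives $O(\sqrt N\log N)$. The new upper bound in
Theorem~\ref{thm-main} is therefore the planar one. Our proof does not use prefix discrepancy.
It treats all $d\geq2$ together and also gives Theorem~\ref{thm-Fourier} below.

The question for all axis-parallel boxes, rather than dyadic ones, is Tusn\'ady's problem.
For $n$ points and $d\geq2$, the answer there is of order $(\log n)^{d-1/2}$ \cite{Ni,Wei,We2,Lei}.
\end{rem}

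\begin{rem}
Several ingredients of the proof are borrowed. Lemma~\ref{lem-sign} adapts the splitting
argument of Karingula and Lovett \cite{KL}, itself a simplification of \cite{GFL}, and
its use of Fisher information goes back to Smirnov and Vershynin \cite{SV}.
Passing each rounding error to the remaining samples so as to minimize a quadratic form
is the idea of Babai's algorithm \cite{Ba}; see also \cite{BDGL}. Protecting a set while it
has many unrounded points is due to Beck and Fiala \cite{BF}.
We add a quadratic form that is relaxed as the rounding proceeds, with the energy released by
the relaxation paying for the constraints, and a count of the dyadic boxes that are not
close to coarser ones. Part (ii) applies the volume argument of \cite{LSV} to Roth's family
of Haar functions of equal support size \cite{Ro}.
\end{rem}

The growth in $N$ is caused entirely by the condition $\|f-g\|_\infty<1$.
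Rounding the $d$-fold cumulative sums of $f$ and then taking differences gives Haar errors
at most $C\,\Un[h]$, but it guarantees only $\|f-g\|_\infty\leq2^{d-1}$. This is separable
sigma-delta modulation; see \cite{LW}. A block version of it, combined with
Theorem~\ref{thm-main}, shows that an arbitrarily small margin is enough.

\begin{cor}\label{cor-margin}
Let $0<\varepsilon\leq1/2$. For every $f\in X$ there is $g\in X_Q$ such that
$\|f-g\|_\infty<1+\varepsilon$ and
\[
|\Ha f[h]-\Ha g[h]|\leq C\bigl(\log(1/\varepsilon)\bigr)^{(d-1)/2}\,\Un[h],\qquad h\in\cH .
\]
\end{cor}

\begin{rem}
Both upper bounds cover one-bit quantization. Indeed, $g$ takes values in $\{0,1\}$ if
$0\leq f\leq1$ in Theorem~\ref{thm-main}, or if $\varepsilon\leq f\leq1-\varepsilon$ in
Corollary~\ref{cor-margin}.
\end{rem}

We turn to the noise in the frequency domain. Let $\Xi=(-2^{N-1},2^{N-1}]^d\cap\ze^d$ and
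\[
\Fo f[\xi]=2^{-dN}\sum_{t\in\Omega}e^{-2\pi i\,\xi\cdot t/2^N}f(t),\qquad\xi\in\Xi .
\]

\begin{thm}\label{thm-Fourier}
In Theorem~\ref{thm-main}\,{\rm(i)}, one can choose $g$ so that, in addition,
\begin{equation}\label{eq-Fourier}
|\Fo f[\xi]-\Fo g[\xi]|\leq C\,2^{-dN}(1+\|\xi\|_\infty)^{d/2},\qquad\xi\in\Xi .
\end{equation}
Conversely, for each $m\in\{1,\dots,N\}$ there is $f\in X$ such that every $g\in X_Q$
with $\|f-g\|_\infty<1$ satisfies $|\Fo f[\xi]-\Fo g[\xi]|\geq\frac12\,2^{-dN}2^{dm/2}$
for some $\xi\in\Xi$ with $\|\xi\|_\infty\leq2^{m-1}$.
\end{thm}

\begin{rem}
For $d=1$ and $\xi\neq0$, the bound in \cite[Theorem~3]{Na} is of order $2^{-N}N|\xi|$,
while \eqref{eq-Fourier} is of order $2^{-N}|\xi|^{1/2}$. Taken alone, \eqref{eq-Fourier} is an
estimate of the type introduced by Spencer \cite{Sp}. The point is that it holds
together with \eqref{eq-main} and \eqref{eq-sup}.
\end{rem}

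\section{Proof of Theorem~\ref{thm-main}}

From now on, $x\cdot y$ and $|x|$ denote the Euclidean inner product and norm, without
normalization. We write $\#A$ for the cardinality of $A$ and $x(A)=\sum_{t\in A}x(t)$.
Functions on a subset of $\Omega$ are extended by zero. Let $\cD$ be the set of dyadic boxes.
The main step is the following statement about signs. The functions $\phi_j$ in it are needed
only for Theorem~\ref{thm-Fourier}.

\begin{prop}\label{prop}
Let $P\subset\Omega$ and $\phi_1,\dots,\phi_J:\Omega\to[-1,1]$. There is
$\chi:P\to\{-1,1\}$ such that
\[
|\chi(R)|\leq CN^{(d-1)/2}\quad(R\in\cD),\qquad |\phi_j\cdot\chi|\leq C\sqrt j\quad(1\leq j\leq J).
\]
\end{prop}

We first deduce part (i), following \cite{LSV}. Let $f_{dN}$ be obtained by rounding each value of
$f$ to a nearest multiple of $2^{-dN}$, so that $\sum_t|f(t)-f_{dN}(t)|\leq1/2$.
For $r=dN,\dots,1$, given $f_r$ with values in $2^{-r}\ze$, apply the proposition to the set
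where $2^rf_r$ is odd and put $f_{r-1}=f_r+2^{-r}\chi$. Then $g=f_0$ belongs to $X_Q$, and
\[
\|f-g\|_\infty\leq2^{-dN-1}+\sum_{r=1}^{dN}2^{-r}=1-2^{-dN-1}.
\]
Adding the errors of all the steps, we find a constant $C_1=C_1(d)$ with
\begin{equation}\label{eq-box}
|(f-g)(R)|\leq C_1N^{(d-1)/2}\quad(R\in\cD),\qquad|\phi_j\cdot(f-g)|\leq C_1\sqrt j .
\end{equation}
Each $h/\|h\|_\infty$ is a signed sum of at most $2^d$ indicators of dyadic boxes,
so \eqref{eq-main} follows.

\medskip
The proof of Proposition~\ref{prop} uses four lemmas. The first chooses signs
in the presence of feedback. Given arbitrary functions $\theta_p:\re^{p-1}\to[-1/2,1/2]$,
$p=1,\dots,n$, we call $y\in\re^n$ \emph{admissible} if
\[
y_p+\theta_p(y_1,\dots,y_{p-1})\in\{-1,1\},\qquad p=1,\dots,n .
\]

\begin{lem}\label{lem-sign}
There is an absolute constant $c_0\in(0,1)$ with the following property. If finitely many
nonzero vectors $\alpha_i\in\re^n$ satisfy
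\begin{equation}\label{eq-cond}
\sum_i\alpha_i(p)^2\exp\bigl(-c_0/|\alpha_i|^2\bigr)\leq c_0,\qquad p=1,\dots,n,
\end{equation}
then there is an admissible $y$ with $|\alpha_i\cdot y|\leq1$ for all $i$.
\end{lem}

\begin{proof}
For a probability measure $\mu$, let $\sigma(\mu,v)$ be the total variation distance
(half the norm of the difference) between $\mu$ and its translate by $v$. We begin with a claim.

\emph{Let $\mu$ be a probability measure on $\re^r$ with finite first moment and mean $z_0$,
carried by a closed convex set $\cK$. If $\sigma(\mu,5v_p)\leq1/5$ for $p=1,\dots,n$,
then $z_0+\sum_py_pv_p\in\cK$ for some admissible $y$.}

We use induction on $n$, for all $r$ at once. For $n=0$ the claim says that $z_0\in\cK$.
For $n\geq1$, let $\tau=\frac52v_n$, let $\mu_\pm$ be the translates of $\mu$ by $\mp\tau$,
and define a probability measure on $\re^{r+1}$ by
\[
\mu'=\tfrac12\max(\mu_+,\mu_-)\otimes\delta_{\{0\}}+\tfrac12\min(\mu_+,\mu_-)\otimes\delta_{\{1\}} .
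\]
Its mean is $(z_0,\beta)$, where $\beta=\frac12(1-\sigma(\mu,5v_n))\geq2/5$. The inequality
\[
|\max(a,b)-\max(a',b')|+|\min(a,b)-\min(a',b')|\leq|a-a'|+|b-b'|
\]
shows that $\sigma(\mu',(5v_p,0))\leq\sigma(\mu,5v_p)$. Moreover, $\mu'$ is carried by the closed convex set
\[
\cK'=\bigl\{(z,s)\in\re^r\times[0,1]\bigm| z+(c\pm s)\tau\in\cK\text{ for some }|c|\leq1-s\bigr\},
\]
where both signs are required: take $c=1$ or $c=-1$ when $s=0$, and $c=0$ when $s=1$.
By induction there is an admissible $(y_1,\dots,y_{n-1})$ with $(z,\beta)\in\cK'$, where
$z=z_0+\sum_{p<n}y_pv_p$. Hence $z+\lambda v_n\in\cK$ for all $\lambda$ in an interval
$\frac52[c-\beta,c+\beta]$ with $|c|\leq1-\beta$. This closed interval has length $5\beta\geq2$,
and it meets $[-1/2,1/2]$ because $\frac52(1-2\beta)\leq1/2$. The two allowed values of
$y_n$ are $-1-\theta_n\leq-1/2$ and $1-\theta_n\geq1/2$, and they are at distance $2$.
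So the interval contains one of them, and the claim is proved.

Now let $\psi(s)=(|s|-\frac12)_+^3/(1-|s|)$ for $|s|<1$, and $\psi(s)=\infty$ otherwise.
This function is even and convex, $e^{-\psi}$ is $C^2$ on $\re$, and $\psi''e^{-\psi}$ is bounded.
Let $\mu$ be the probability measure on $\re^n$ with density $\rho$ proportional to $e^{-V}$, where
\[
V(y)=\frac{|y|^2}{800}+\sum_i\psi(\alpha_i\cdot y).
\]
It has mean $0$ and is carried by $\cK=\{y\mid|\alpha_i\cdot y|\leq1\text{ for all }i\}$.
By the claim, it suffices to show that $\sigma(\mu,5e_p)\leq1/5$ for each unit coordinate vector $e_p$.
Since $\int\partial_p^2\rho=0$, we have
\begin{equation}\label{eq-Fisher}
\Bigl(\int|\partial_p\rho|\Bigr)^2\leq\mathbb E(\partial_pV)^2=\mathbb E\,\partial_p^2V
=\frac1{400}+\sum_i\alpha_i(p)^2\,\mathbb E\,\psi''(\alpha_i\cdot y).
\end{equation}
The density of $s=\alpha_i\cdot y$ has the form $e^{-\psi(s)}G(s)$ with
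$G(s)=e^{-s^2/(800|\alpha_i|^2)}F(s)$, where $F$ is obtained by integrating the remaining
factors over $\alpha_i^\perp$. The function $F$ is even, and it is log-concave because marginals of
log-concave functions are log-concave \cite{Pr}. Hence $F$ and $G$ are nonincreasing
on $[0,\infty)$. Since $\psi=0$ on $[-1/2,1/2]$, we get $G(1/4)\leq2$ and
\[
\mathbb E\,\psi''(\alpha_i\cdot y)\leq G(1/2)\int_{-1}^1\psi''e^{-\psi}
\leq2\exp\Bigl(-\frac3{12800|\alpha_i|^2}\Bigr)\int_{-1}^1\psi''e^{-\psi}.
\]
If $c_0$ is small enough, \eqref{eq-cond} therefore makes \eqref{eq-Fisher} at most $(2/25)^2$.
Then $\sigma(\mu,5e_p)\leq\frac52\int|\partial_p\rho|\leq1/5$.
\end{proof}

\medskip
Until further notice we assume $d\geq2$. Let $B$ be the least integer with $2^B>N$,
so that $2^B\leq2N$. For $R\in\cD$ and $0\leq b\leq B$, let $R^{(b)}$ be the dyadic box containing
$R$ whose levels are those of $R$ rounded down to multiples of $2^b$.
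Put $\cD_b=\{R^{(b)}\mid R\in\cD\}$; then $\cD_0=\cD$ and $\cD_B=\{\Omega\}$. For $S\subset\Omega$, let
\[
\nu_b(R,S)=\min\bigl\{\#(R\cap S),\ \#((R^{(b)}\setminus R)\cap S)\bigr\}.
\]
This number is small when, as seen from $S$, the box $R$ is nearly empty or nearly equal to $R^{(b)}$.

\begin{lem}\label{lem-count}
For $0\leq a<b\leq B$ and $\delta>0$,
\[
\#\{R\in\cD_a\mid\nu_b(R,S)>\delta\}\leq C\,2^{d(b-a)}(2^{-b}N)^{d-1}\,\frac{\#S}{\delta}.
\]
\end{lem}

\begin{proof}
Write the vector of levels of $R\in\cD_a$ as $2^bm+r$, where $m,r\in\ze^d$ and $0\leq r_i<2^b$.
Put two boxes in the same group if they have the same $r$ and their vectors $m$ differ by a multiple
of $(1,\dots,1)$. The number of groups is at most $2^{d(b-a)}d\,(2^{-b}N+1)^{d-1}$, and $2^{-b}N\geq1/2$.
So it suffices to show that each group contains at most $3\#S/\delta$ of the boxes to be counted.

Two boxes in one group are nested or disjoint. If $R\subsetneq R'$, then every entry of $m$ is larger
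for $R$ than for $R'$, and hence $R^{(b)}\subset R'$. The counted boxes of a group thus form
a forest under inclusion. Its leaves are disjoint and each contains more than $\delta$ points of $S$,
so there are at most $\#S/\delta$ of them. There are no more nodes with several children than
there are leaves. Finally, if $R'$ has a single child $R$, then $R'\setminus R\supset R^{(b)}\setminus R$
contains more than $\delta$ points of $S$. These sets $R'\setminus R$ are pairwise disjoint,
so there are at most $\#S/\delta$ such nodes.
\end{proof}

We now attach a quadratic form to each nonempty $S\subset P$, which will be the set of points
that have not yet received a sign. Let $K\geq2$ be a constant to be fixed in Lemma~\ref{lem-cheap}, and put
\[
\delta_b=2^{-b/2}KN^{d-1}\geq K/2\geq1,\qquad0\leq b\leq B .
\]
A pair $(W,b)$ with $W\in\cD_b$ is \emph{protected} at $S$ if either $b<B$ and
$\nu_{b+1}(W,S)>\delta_b$, or $b=B$ and $\#S>\delta_B$.
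By a \emph{test} we mean one of the functions $\one_R$, $R\in\cD$, or one of the $\phi_j$.
Each test $\phi$ has a \emph{scale} $D_\phi$ and a \emph{stage} $a(\phi,S)$, defined as follows.
\begin{itemize}
\item For $\phi=\one_R$, the scale is $\delta_0$. The stage is the largest $a\in\{0,\dots,B\}$
with $\nu_a(R,S)\leq\delta_a$, which exists because $\nu_0=0$.
\item For $\phi=\phi_j$, the scale is $Kj$. The stage is the largest integer $a\geq1$ with
$\#S\leq2^{-a/2}Kj$, or $0$ if there is none.
\end{itemize}
With the weights $w(\phi,S)=4^{-a(\phi,S)}/D_\phi$, we define
\[
Q_S(x)=\sum_{(W,b)\text{ protected at }S}x(W)^2+\sum_\phi w(\phi,S)(\phi\cdot x)^2,\qquad x\in\re^P .
\]
At $S=\emptyset$ nothing is protected, all weights are set to $0$, and $Q_\emptyset=0$.
When $S$ shrinks, pairs can only lose protection and stages can only increase. Hence every
coefficient in $Q_S$ can only decrease.

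The next lemma says that the error made at some point of $S$ can be compensated cheaply by
the other points of $S$. Put $\eta=c_0/8$.

\begin{lem}\label{lem-cheap}
If $K=K(d)$ is large enough, then for each nonempty $S\subset P$ there are $p\in S$ and
$u\in\re^S$ with $u(p)=1$ and $|u|^2+Q_S(u)\leq1+\eta$.
\end{lem}

\begin{proof}
In this proof the constants $C$ do not depend on $K$. Let $s=\#S$, and restrict all functions to $S$.
Let $\cV\subset\re^S$ be spanned by the $\one_W$ with $(W,b)$ protected and the $\phi_j$ with $Kj<s$.
By Lemma~\ref{lem-count}, and since $d\geq2$,
\begin{equation}\label{eq-dim}
\dim\cV\leq\sum_{b<B}C(2^{-b}N)^{d-1}\frac s{\delta_b}+\frac s{\delta_B}+\frac sK\leq\frac{Cs}K .
\end{equation}
We next show that
\begin{equation}\label{eq-dist}
\sum_\phi w(\phi,S)\dist(\phi,\cV)^2\leq\frac{Cs}K .
\end{equation}

If $W\in\cD_b$, then $\one_W$ lies in $\cV$, or has norm at most $\sqrt{\delta_b}$, or (when $b<B$)
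is within $\sqrt{\delta_b}$ of $\one_{W^{(b+1)}}$. Downward induction on $b$ gives
$\dist(\one_W,\cV)\leq\sum_{b'\geq b}\sqrt{\delta_{b'}}\leq C\sqrt{\delta_b}$.
If $\one_R$ is at stage $a$, it is within $\sqrt{\delta_a}$ of $0$ or of $\one_{R^{(a)}}$, so
$\dist(\one_R,\cV)^2\leq C\delta_a$. When $a<B$ we also have $\nu_{a+1}(R,S)>\delta_{a+1}$,
so by Lemma~\ref{lem-count} there are at most $C2^aN^{d-1}s/\delta_a$ such boxes.
They contribute at most $C2^{-a}s/K$ to \eqref{eq-dist}, which is summable in $a$.
The boxes at stage $B$ contribute at most
\[
\frac{4^{-B}}{\delta_0}\sum_{R\in\cD}\#(R\cap S)=\frac{4^{-B}(N+1)^ds}{KN^{d-1}}\leq\frac{Cs}K .
\]
A test $\phi_j$ contributes only if $Kj\geq s$. Its stage satisfies $s>2^{-(a+1)/2}Kj$, so
$4^{-a}\leq4(s/Kj)^4$. Since $\dist(\phi_j,\cV)^2\leq s$, these tests contribute at most
$4\sum_{j\geq s/K}(s/Kj)^5\leq8s/K$. This proves \eqref{eq-dist}.

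Let $M$ be the matrix of $Q_S$ on $\re^S$, and let $E$ be the orthogonal projection onto $\cV^\perp$.
The left side of \eqref{eq-dist} equals $\tr(EME)$. Since $(I+M)^{-1}\geq I-M$ as quadratic forms,
\eqref{eq-dim} and \eqref{eq-dist} give
\[
\tr(I+M)^{-1}\geq\tr\bigl(E(I+M)^{-1}E\bigr)\geq\tr E-\tr(EME)\geq(1-C/K)s .
\]
For large $K$, some diagonal entry $\lambda=e_p\cdot(I+M)^{-1}e_p$ is therefore at least $1/(1+\eta)$.
The vector $u=\lambda^{-1}(I+M)^{-1}e_p$ satisfies $u(p)=1$ and $u\cdot(I+M)u=1/\lambda$.
\end{proof}

\medskip
We fix this $K$ and construct the feedback. We may assume $P\neq\emptyset$.
Starting from $S=P$, we repeatedly remove the point given by Lemma~\ref{lem-cheap}, and we
label the points $1,\dots,n$ in the order of removal. For $1\leq k\leq n+1$, put
\[
S_k=\{k,\dots,n\},\qquad\|x\|_k^2=|x|^2+Q_{S_k}(x).
\]
These norms on $\re^P$ decrease with $k$. For $k\leq n$ we have a vector $u_k$ supported in $S_k$ with
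$u_k(k)=1$ and $\|u_k\|_k^2\leq1+\eta$. Let $\Pi_kx$ be the vector of least norm $\|\cdot\|_k$ among those
that agree with $x$ outside $S_k$. The map $\Pi_k$ is linear, and $\Pi_kx$ is orthogonal, in
the inner product of $\|\cdot\|_k$, to every vector supported in $S_k$. For $y\in\re^n$, define
\[
x^1=0,\qquad x^{k+1}=\Pi_{k+1}(x^k+y_ku_k),\quad k=1,\dots,n .
\]
Then $x^k=\sum_py_pv_p^k$, where $v_p^k=\Pi_k\cdots\Pi_{p+1}u_p$ for $k>p$ and $v_p^k=0$ for $k\leq p$.
The order of the points and the vectors $v_p^k$ do not depend on $y$.
The difference $x^{k+1}-x^k$ is supported in $S_k$, and therefore
\begin{equation}\label{eq-final}
x^{n+1}(q)=x^{q+1}(q)=x^q(q)+y_q,\qquad q=1,\dots,n .
\end{equation}
Comparing coefficients gives $v_p^{n+1}(p)=1$, and $v_p^{n+1}(q)=v_p^q(q)$ for $q>p$.

We need two energy estimates. By the orthogonality just mentioned,
\[
\|x^{k+1}\|_{k+1}^2\leq\|x^k+y_ku_k\|_k^2=\|x^k\|_k^2+y_k^2\|u_k\|_k^2 ,
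\]
and hence
\begin{equation}\label{eq-energy1}
\|x^k\|_k\leq2|y|,\qquad k=1,\dots,n+1 .
\end{equation}
Next, $\|v_p^{p+1}\|_{p+1}^2\leq\|u_p\|_p^2\leq1+\eta$, and for $p<k\leq n$,
\[
\|v_p^{k+1}\|_{k+1}^2\leq\|v_p^k\|_{k+1}^2=\|v_p^k\|_k^2-(Q_{S_k}-Q_{S_{k+1}})(v_p^k).
\]
Summing over $k$ and using $\|v_p^{n+1}\|_{n+1}^2\geq1+\sum_{q>p}v_p^q(q)^2$, we obtain
\begin{equation}\label{eq-energy2}
\sum_{q>p}v_p^q(q)^2+\sum_{k=1}^n(Q_{S_k}-Q_{S_{k+1}})(v_p^k)\leq\eta,\qquad p=1,\dots,n .
\end{equation}

For a test $\phi$, let $k_1<\dots<k_r=n$ be the indices $k$ with $w(\phi,S_{k+1})<w(\phi,S_k)$,
and put $k_0=1$. Let $a_i=a(\phi,S_{k_i})$ and $w_i=4^{-a_i}/D_\phi$, so that $a_1<\dots<a_r$.
All these quantities depend on $\phi$. The error that $\phi$ collects during stage $a_i$ is the linear form
\[
L_{\phi,i}(y)=\phi\cdot(x^{k_i}-x^{k_{i-1}}),\qquad i=1,\dots,r .
\]

\begin{lem}\label{lem-increment}
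For all $y\in\re^n$ we have $|L_{\phi,i}(y)|\leq C\,2^{-a_i/4}D_\phi^{1/2}|y|$.
\end{lem}

\begin{proof}
Let $|y|\leq1$. By \eqref{eq-energy1}, $|x^k|\leq2$ for all $k$. If $k,l\geq m$, then $x^l-x^k$ is
supported in $S_m$, so for every set $A$,
\begin{equation}\label{eq-CS}
|x^l(A)-x^k(A)|\leq4\sqrt{\#(A\cap S_m)} .
\end{equation}

Let $\omega_b$ be the maximum of $|x^l(W)-x^k(W)|$ over all $k,l$ and all $W\in\cD_b$, and put
$\omega_{B+1}=0$. Given $W\in\cD_b$, let $m$ be the last index such that $(W,b)$ is protected at $S_m$,
or $m=1$ if there is none. For $k\leq m$ we have $|x^k(W)|\leq2$, by \eqref{eq-energy1} or because $x^1=0$.
The pair is not protected at $S_{m+1}$. Hence $\nu_{b+1}(W,S_m)\leq\delta_b+1\leq2\delta_b$ if $b<B$,
and $\#S_m\leq2\delta_B$ if $b=B$. Applying \eqref{eq-CS} to $W$ or to $W^{(b+1)}\setminus W$, we get
\[
\omega_b\leq4+4\sqrt{2\delta_b}+\omega_{b+1}.
\]
Since the $\delta_b$ decrease geometrically and are at least $1$, it follows that $\omega_b\leq C\sqrt{\delta_b}$.

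Now write $a=a_i$ and $m=k_{i-1}$. The test $\phi$ is at stage $a$ at $S_m$ if $i=1$, and
at the nonempty set $S_{m+1}$ if $i\geq2$. If $\phi=\one_R$, then in both cases
$\nu_a(R,S_m)\leq2\delta_a$. Applying \eqref{eq-CS} to $R$ or to $R^{(a)}\setminus R$ gives
\[
|L_{\phi,i}(y)|\leq4\sqrt{2\delta_a}+\omega_a\leq C\sqrt{\delta_a}=C\,2^{-a/4}D_\phi^{1/2}.
\]
If $\phi=\phi_j$ and $a\geq1$, then $\#S_m\leq2\cdot2^{-a/2}D_\phi$ and $|L_{\phi,i}(y)|\leq4\sqrt{\#S_m}$.
If $\phi=\phi_j$ and $a=0$, then $i=1$ and $L_{\phi,1}(y)^2\leq D_\phi\|x^{k_1}\|_{k_1}^2\leq4D_\phi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $d\geq2$. The number $x^q(q)$ is a linear function of $y_1,\dots,y_{q-1}$. Let $\theta_q$ be the point
of $[-1/2,1/2]$ nearest to it. We apply Lemma~\ref{lem-sign} to the coefficient vectors of the linear forms
\begin{equation}\label{eq-forms}
2x^q(q)\quad(1\leq q\leq n),\qquad L_{\phi,i}/\Delta_{\phi,i}\quad(\text{all }\phi,i),
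\end{equation}
omitting those that vanish. Here $\Delta_{\phi,i}=\Lambda\,2^{-a_i/8}D_\phi^{1/2}$ with a large constant $\Lambda$.

By Lemma~\ref{lem-increment}, the coefficient vector $\alpha$ of $L_{\phi,i}/\Delta_{\phi,i}$ satisfies
$|\alpha|^2\leq C\Lambda^{-2}2^{-a_i/4}$. We can therefore fix $\Lambda=\Lambda(d)$ so that, whatever the value of $a_i$,
\[
\Delta_{\phi,i}^{-2}\exp(-c_0/|\alpha|^2)
\leq\frac{2^{a_i/4}}{\Lambda^2D_\phi}\exp\bigl(-c_0\Lambda^22^{a_i/4}/C\bigr)\leq w_i .
\]
The coefficient of $y_p$ in $L_{\phi,i}$ is $\phi\cdot(v_p^{k_i}-v_p^{k_{i-1}})$. Since $v_p^{k_0}=0$ and
the $w_i$ decrease, the left side of \eqref{eq-cond} is at most
\begin{align*}
&4\sum_{q>p}v_p^q(q)^2+\sum_{\phi,i}w_i\bigl(\phi\cdot(v_p^{k_i}-v_p^{k_{i-1}})\bigr)^2\\
&\qquad\leq4\sum_{q>p}v_p^q(q)^2+4\sum_{\phi,i}w_i(\phi\cdot v_p^{k_i})^2\\
&\qquad\leq4\sum_{q>p}v_p^q(q)^2+8\sum_{k=1}^n(Q_{S_k}-Q_{S_{k+1}})(v_p^k).
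\end{align*}
In the last step we used that the weight of $\phi$ drops by at least $w_i/2$ between $S_{k_i}$ and $S_{k_i+1}$.
By \eqref{eq-energy2}, the total is at most $8\eta=c_0$.

Hence there is an admissible $y$ at which all the forms \eqref{eq-forms} have modulus at most $1$.
In particular $|x^q(q)|\leq1/2$, so $\theta_q=x^q(q)$, and by \eqref{eq-final} the vector $\chi=x^{n+1}$
takes values in $\{-1,1\}$. Since $x^{n+1}-x^n=y_ne_n$ and $|y_n|\leq3/2$, every test satisfies
\[
|\phi\cdot\chi|\leq\sum_i|L_{\phi,i}(y)|+\frac32
\leq\Lambda D_\phi^{1/2}\sum_{a\geq0}2^{-a/8}+\frac32\leq CD_\phi^{1/2}.
\]
This is the assertion for $d\geq2$.

For $d=1$, list $P$ as $t_1<t_2<\cdots$ and put $\chi(t_{2i-1})=-\chi(t_{2i})=\chi'(i)$.
If a last point is left over, give it the sign $1$. Then $|\chi(R)|\leq2$ for every interval $R$ and every choice of
the signs $\chi'(i)$. We choose these signs by identifying the indices $i$ with distinct points of
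$\{1,\dots,2^N\}^2$ and applying the case $d=2$ to the functions
$i\mapsto\frac12(\phi_j(t_{2i-1})-\phi_j(t_{2i}))$. This gives $|\phi_j\cdot\chi|\leq C\sqrt j$.
\end{proof}

\medskip
Finally we prove part (ii). Let $\cH'$ consist of the $h\in\cH$ whose $d$ factors are all nonconstant
and have levels adding up to $N-1$. Then $\|h\|_\infty=2^{(N-1)/2}$ for $h\in\cH'$, and
\[
n:=\#\cH'=2^{N-1}\kappa,\qquad\kappa=\binom{N+d-2}{d-1}.
\]
For $t\in\Omega$, let $\gamma(t)=(h(t)/\|h\|_\infty)_{h\in\cH'}\in\re^n$. By orthonormality, the average of
$\gamma(t)\gamma(t)^{\mathsf T}$ over $\Omega$ is $2^{1-N}I$. So the average squared distance from $\gamma(t)$
to any $k$-dimensional subspace is $(n-k)2^{1-N}$. We can thus choose $t_1,\dots,t_n$ successively
so that $\gamma(t_{k+1})$ has at least this squared distance from the span of $\gamma(t_1),\dots,\gamma(t_k)$.
These points are distinct, and the matrix $\Gamma$ with columns $\gamma(t_k)$ satisfies
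\[
(\det\Gamma)^2\geq n!\,2^{(1-N)n}\geq(\kappa/e)^n .
\]
If $f$ is supported in $\{t_1,\dots,t_n\}$, then so is every $g\in X_Q$ with $\|f-g\|_\infty<1$, and the entries of
$\Gamma(f-g)$ are the numbers $(\Ha f[h]-\Ha g[h])/\Un[h]$, $h\in\cH'$. If (ii) were false, the integer
translates of $\{z\in\re^n\mid\|\Gamma z\|_\infty\leq\sqrt\kappa/4\}$ would therefore cover $\re^n$.
This is impossible, since the set has volume
\[
(\sqrt\kappa/2)^n/|\det\Gamma|\leq(\sqrt e/2)^n<1 .
\]
Theorem~\ref{thm-main} is proved. \qed

\section{Proof of Corollary~\ref{cor-margin}}

Let $m$ be the least positive integer for which $D=C_1m^{(d-1)/2}$ satisfies $2^{d-m}D\leq\varepsilon$.
Then $m\leq C\log(1/\varepsilon)$. If $m\geq N$, the assertion follows from Theorem~\ref{thm-main},
so we assume $m<N$. We call a dyadic interval of length $2^m$ a \emph{block}, and a product of $d$ blocks a \emph{cube}.

For a function $\zeta$ of one variable, let $T\zeta$ be equal, on each block, to the mean of $\zeta$ over the
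preceding block, and to $0$ on the first block. Let $T_i$ be $T$ acting in the $i$-th variable, and put
$T_A=\prod_{i\in A}T_i$ for $A\subset\{1,\dots,d\}$. We define $g\in X_Q$ and $\zeta\in X$ cube by cube, in
lexicographic order. On the current cube, the function
\[
f'=f-\sum_{A\neq\emptyset}(-1)^{\#A}T_A\zeta
\]
involves only values of $\zeta$ on earlier cubes. We quantize $f'$ on this cube by \eqref{eq-sup} and
\eqref{eq-box}, with $m$ in place of $N$, call the result $g$, and put $\zeta=f'-g$.
Thus $|\zeta|<1$ everywhere, and $|\zeta(R)|\leq D$ for every dyadic box $R$ contained in a cube.

For $A\neq\emptyset$, each value of $T_A\zeta$ is either $0$ or the mean of $\zeta$ over such a box with at least $2^m$ points.
Hence $\|f-f'\|_\infty\leq2^{d-m}D\leq\varepsilon$, and so $\|f-g\|_\infty<1+\varepsilon$.

By construction, $f-g=\prod_i(1-T_i)\zeta$. For a dyadic box $R=I_1\times\dots\times I_d$ we therefore have
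\[
(f-g)(R)=\zeta\cdot\bigotimes_{i=1}^d(1-T^*)\one_{I_i}.
\]
If $I$ lies in a block, then $(1-T^*)\one_I$ is $\one_I$ minus $2^{-m}\#I$ times the indicator of the
preceding block. If $I$ is a union of blocks, it is the indicator of the last block of $I$ minus that of
the block preceding $I$. In both cases the second term is absent if there is no preceding block.
The tensor product is thus a combination of at most $2^d$ indicators of dyadic boxes contained in cubes,
with coefficients of modulus at most $1$. It follows that $|(f-g)(R)|\leq2^dD$, and hence
$|\Ha f[h]-\Ha g[h]|\leq4^dD\,\Un[h]$ for all $h\in\cH$. \qed

\section{Proof of Theorem~\ref{thm-Fourier}}

Let $\phi_1,\phi_2,\dots$ list the functions $\cos(2\pi\xi\cdot t/2^N)$ and $\sin(2\pi\xi\cdot t/2^N)$,
$\xi\in\Xi$, in order of increasing $\|\xi\|_\infty$. The two functions with frequency $\xi$ have indices
at most $2(2\|\xi\|_\infty+1)^d$. So the second inequality in \eqref{eq-box} gives \eqref{eq-Fourier},
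for the same $g$ that satisfies \eqref{eq-main} and \eqref{eq-sup}.

For the converse, let $P$ be the set of the $2^{dm}$ points of $\Omega$ whose coordinates are all divisible
by $2^{N-m}$, and let $f=\frac12\one_P$. If $g\in X_Q$ and $\|f-g\|_\infty<1$, then $|f-g|=\frac12\one_P$.
Parseval's identity on $(\ze/2^m\ze)^d$ gives
\[
\sum_{\xi\in(-2^{m-1},2^{m-1}]^d\cap\ze^d}\bigl|2^{dN}\Fo(f-g)[\xi]\bigr|^2=2^{dm}\cdot\frac{2^{dm}}4 .
\]
The sum has $2^{dm}$ terms, so one of them is at least $2^{dm}/4$. \qed

\end{document}
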